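# A square-root exponent for the graph-theoretic Sauer–Shelah lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a graph on $r$ vertices and let $n>d\ge 1$. We prove that a clique in the $n$th power of $G$ with no projected cube of dimension $d+1$ has at most $2(nr)^{\sqrt{8nd}}$ elements. When $r$ is large in terms of $n$ and $d$, some graphs admit such cliques of size $r^{\Omega(d^{2/3}n^{1/3})}$. For fixed $G$ and $d$, the maximum size is at most $n^{2d+o(1)}$ if $G$ is complete multipartite, and is $n^{\Theta(d\log n)}$ otherwise. Bounds on $\ell_\infty$ packing numbers follow.

*Keywords:* Sauer–Shelah lemma; Graph powers; Packing number; Coded caching

## 1. Definitions and statement of the main results

Graphs are finite and simple, logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Given $G=\langle V,E\rangle$, two words $u,v\in V^n$ are adjacent in the power $G^n$ when $\{u_i,v_i\}\in E$ for some $i$. A set $F\subseteq V^n$ has a *projected cube of dimension $d$*, or *$d$-P-cube*, on the distinct coordinates $i_1,\dots,i_d$ if there are edges $e_1,\dots,e_d\in E$ with
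$$e_1\times\cdots\times e_d\subseteq\{(u_{i_1},\dots,u_{i_d}):u\in F\}.$$
A P-cube is specified by its set of coordinates and the edge at each of them. Call $F$ *$d$-free* if it has no $(d+1)$-P-cube, and let $h(G,n,d)$ be the largest size of a $d$-free clique in $G^n$. Put
$$r=|V|,\qquad \mu=\log(n|E|),\qquad \Phi=\sum_{i=0}^d\binom ni|E|^i .$$
Cesa-Bianchi and Haussler [4] proved that
$$\log h(G,n,d)<1+(\mu+1)\lceil\log\Phi\rceil. \tag{1}$$
Our main result improves (1) in two ways.

**Theorem 1.1.** *For every graph $G$ with at least one edge and all $n>d\ge1$,*
$$h(G,n,d)\le 2^{\,1+2\sqrt{n\log\Phi\,\log(nr)}}\le 2(nr)^{\sqrt{8nd}} \tag{2}$$
*and*
$$\log h(G,n,d)\le \tfrac12(\mu+3)\log\Phi-\tfrac14\mu^2. \tag{3}$$

For complete graphs the exponent of $r$ is at most $2d$, whatever the value of $n$ [8]. For general graphs a power of $n$ in the exponent, as in (2), is unavoidable.

**Theorem 1.2.** *Let $n>d\ge1$ and $b=\lfloor(n/d)^{1/3}\rfloor$. For every $r$ sufficiently large in terms of $n$ and $d$, some graph $G$ on $r$ vertices satisfies $h(G,n,d)\ge r^{db/4}$.*

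Our last theorem identifies the graphs for which (1) can be replaced by a polynomial in $n$. Its degree can then be bounded independently of the graph.

**Theorem 1.3.** *Fix $d\ge1$ and a graph $G$ that has an edge and is not complete. Let $n\to\infty$.*

(i) *If $G$ is complete multipartite, then $\Omega(n^{3d/2})\le h(G,n,d)\le n^{2d+o(1)}$.*

(ii) *Otherwise,*
$$\Big(\frac d{144}-o(1)\Big)\log^2n\le\log h(G,n,d)\le\Big(\frac{2d-1}4+o(1)\Big)\log^2 n.$$

These theorems are proved in Sections 3–5.

## 2. Related results and a corollary

When $G$ is a single edge, the Sauer–Shelah lemma [11, 12] gives $h(G,n,d)=\sum_{i\le d}\binom ni$. For complete graphs, Haussler and Long [8] showed that $h(G,n,d)\le\Phi$ and that the order of growth in $n$ is $n^d$. Fischer and Matoušek [6] improved the dependence of the lower bound on $r$ by means of extremal graph theory. Hanneke et al. [7] recently obtained an optimal bound for large alphabets, with pseudo-cubes in place of cubes. In all of these results any two symbols count as separated.

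The proof of (1) extends an argument of Alon et al. [2] for real-valued classes, and we know of no later improvement for arbitrary graphs. Bound (3) is smaller than (1) throughout the range of Theorem 1.1. For fixed $G$ and $d$ it lowers the coefficient of $\log^2n$ from $d$ to $(2d-1)/4$. Bound (2) matters for large graphs. If $n$ and $d$ are fixed and $G$ is dense, then (1) is of the form $r^{\Theta(d\log r)}$, and is eventually worse than the trivial bound $r^n$. In this regime (2) reduces the exponent from $n$ to $\sqrt{8nd}$ whenever $n>8d$.

The closest recent work concerns covering problems. Alon et al. [3] proved a quasi-polynomial upper bound and a nearly matching lower bound on the size of a disambiguation of a partial concept class. Pabbaraju [10] sharpened the lower bound through an optimal construction for the Alon–Saks–Seymour problem. For real-valued classes, Aiyer et al. [1] showed that the logarithm of the $\ell_\infty$ covering number can be $\log^{2-o(1)}n$ below the critical shattering scale, and is $O(\log n)$ above twice that scale. These lower bounds do not directly produce $d$-free cliques, but our construction for Theorem 1.3(ii) adapts the main idea of [10].

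As in [4], let $\boldsymbol h(r,n,d)$ be the maximum of $h(G,n,d)$ over graphs on $r$ vertices. The three theorems immediately give the following.

**Corollary 2.1.** *For fixed $n>d\ge1$ and $r\to\infty$,*
$$\frac d4\big\lfloor(n/d)^{1/3}\big\rfloor\le\frac{\log\boldsymbol h(r,n,d)}{\log r}\le\sqrt{8nd}+o(1).$$
*For fixed $r\ge3$ and $d\ge1$, and $n\to\infty$, we have $\boldsymbol h(r,n,d)=n^{\Theta(d\log n)}$.*

Thus the question in [4] of polynomial growth in $n$ has a negative answer in general, and a positive answer exactly for complete multipartite graphs. The corollary also rules out a general bound of the form $(nr)^{O(d\log n)}$.

## 3. Proof of Theorem 1.1

As in [2, 4], we measure a clique by counting its P-cubes. Every nonempty set is regarded as having one P-cube of dimension zero. Let $y(F)$ be the number of P-cubes of $F$ of all dimensions, with $y(\emptyset)=0$. If $F$ is $d$-free, then $y(F)\le\Phi$.

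Write $F_{i,a}=\{u\in F:u_i=a\}$. Each P-cube of $F_{i,a}$ is a P-cube of $F$ that avoids coordinate $i$. If $\{a,b\}\in E$ and $C$ is a P-cube of both $F_{i,a}$ and $F_{i,b}$, then adding the edge $\{a,b\}$ at coordinate $i$ to $C$ gives a P-cube of $F$. In particular,
$$y(F_{i,a})+y(F_{i,b})\le y(F)\qquad\text{for }\{a,b\}\in E. \tag{4}$$
The proof of (2) rests on an inequality that uses all coordinates at once.

**Lemma 3.1.** *Every nonempty clique $F$ in $G^n$ satisfies*
$$\sum_{u\in F}\ \prod_{i=1}^n\frac{y(F_{i,u_i})}{y(F)}\le1 .$$

**Proof.** Fix $i$. For each P-cube $C$ of $F$ avoiding $i$, let $V_C$ be the set of vertices $a$ such that $C$ is a P-cube of $F_{i,a}$. Let $e_C$ be the number of edges inside $V_C$. Each such edge extends $C$ to a P-cube using $i$, and all these extensions are distinct. Hence $\sum_C(1+e_C)\le y(F)$.

Partition each $V_C$ into at most $1+e_C$ independent sets. After padding with empty sets, we obtain a list of exactly $y(F)$ independent sets of $G$, in which each vertex $a$ appears exactly $y(F_{i,a})$ times.

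For each $i$, independently, draw a uniformly random entry $I_i$ from the $i$th list. The product $I_1\times\cdots\times I_n$ is independent in $G^n$, so it contains at most one member of $F$. The sum in the lemma is the expected number of members that it contains. □

**Proof of (2).** Fix $T>1$. We show by induction on $j\ge0$ that every clique with $y(F)<T^j$ satisfies
$$|F|\le T^n\sum_{s=0}^{j-1}(nr)^s .$$
For $j=0$ the clique is empty. Let $j\ge1$ and $F\neq\emptyset$, and call $(i,a)$ *light* if $y(F_{i,a})\le y(F)/T$. By Lemma 3.1, at most $T^n$ words $u\in F$ have no light pair $(i,u_i)$. Every other word lies in one of at most $nr$ cliques $F_{i,a}$ with $y(F_{i,a})<T^{j-1}$. Applying the induction hypothesis to these cliques completes the step.

For a $d$-free clique we may take $j=1+\lfloor\log\Phi/\log T\rfloor$. Since $nr\ge2$,
$$\log|F|\le1+n\log T+\frac{\log\Phi\,\log(nr)}{\log T}.$$
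The choice $\log T=\sqrt{\log\Phi\,\log(nr)/n}$ gives the first inequality in (2). The second follows from $\Phi\le(1+n|E|)^d\le(nr)^{2d}$. □

**Proof of (3).** Define
$$\psi(t)=\tfrac12\big(3+\min\{t,\mu\}\big),\qquad g(y)=\int_0^{\log y}\psi(t)\,dt\quad(y\ge1).$$
The function $g$ is increasing. It is concave because $\psi(t)2^{-t}$ decreases for $t\ge0$. We prove by induction on $|F|$ that $\log|F|\le g(y(F))$ for every nonempty clique $F$. The case $|F|=1$ is clear.

Let $|F|\ge2$ and $y=y(F)$, so that $y\ge2$. Each pair of words in $F$ realizes a 1-P-cube, and there are at most $\min\{y,n|E|\}$ of these. Since $\binom{|F|}2\ge|F|^2/4$, some coordinate $i$ and edge $\{a,b\}$ satisfy
$$|F_{i,a}|\,|F_{i,b}|\ge\frac{|F|^2}{4\min\{y,n|E|\}}.$$
The induction hypothesis, concavity and (4) now give
$$\log|F|\le1+\tfrac12\min\{\log y,\mu\}+g(y/2)\le\psi(\log y-1)+g(y/2)\le g(y).$$
Finally, $\log\Phi\ge\mu$, so $g(\Phi)$ equals the right-hand side of (3). □

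## 4. Proof of Theorem 1.2

Appending constant coordinates shows that $h(G,n,d)$ is nondecreasing in $n$. It also cannot decrease when $G$ is replaced by a graph containing it as an induced subgraph. Moreover,
$$h(G,n,d)\ge h(G,\lfloor n/d\rfloor,1)^d. \tag{5}$$
Indeed, a product of $d$ cliques is a clique, and a $(d+1)$-P-cube of the product has two coordinates in the same factor.

If $b=1$, the complete graph proves the theorem, since it admits a $d$-free clique of size $r^d$. Let $b\ge2$. By (5), it suffices to construct a 1-free clique of size at least $r^{b/4}$ on $b^3$ coordinates.

The words will encode $b$ polynomials. Each symbol will contain one polynomial and short sketches of its products with the others. The sketches are the cache contents and broadcast messages in the coded caching scheme of Maddah-Ali and Niesen [9].

Put $K=b^2$ and $J=\{0,\dots,K-1\}$. For an integer $w\ge1$, let $\mathbb K$ be the field with $Q=2^{w\binom Kb}$ elements.

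**Lemma 4.1.** *There are additive maps $\sigma_i$, $i\in J$, defined on the polynomials $f=\sum_{s=0}^{2K-2}f_sX^s$ over $\mathbb K$, such that each takes at most $Q^{3b}$ values and, for all $i,j\in J$,*
$$\sigma_i(f)=0\ \text{ and }\ \sigma_j(f)=0\quad\Longrightarrow\quad f_{i+j}=0.$$

**Proof.** Using a basis over $\mathbb F_2$, split each $z\in\mathbb K$ into pieces $z^C\in\mathbb F_2^w$, indexed by the $b$-subsets $C$ of $J$. Let $\sigma_i(f)$ list

- the pieces $f_s^C$, for all $s$ and all $C$ containing $i$;
- the sums $\sum_{k\in T}f_{i+k}^{\,T\setminus\{k\}}$, for all $(b+1)$-subsets $T$ of $J$.

The length of this list in bits, divided by $\log Q$, is
$$(2K-1)\frac bK+\frac{K-b}{b+1}<3b.$$

Suppose that $\sigma_i(f)$ and $\sigma_j(f)$ vanish. Then $f_s^C=0$ for every $s$ whenever $j\in C$. If $j\notin C$, consider the sum in $\sigma_i(f)$ indexed by $T=C\cup\{j\}$. Its terms with $k\ne j$ vanish, because $j\in T\setminus\{k\}$. The remaining term $f_{i+j}^C$ therefore vanishes too. Thus all pieces of $f_{i+j}$ are zero. □

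Let $\mathcal P$ be the set of polynomials over $\mathbb K$ of degree less than $K$. The coordinates are the $b^3$ pairs $(a,i)\in[b]\times J$. To $(p_1,\dots,p_b)\in\mathcal P^b$ assign the word whose symbol at $(a,i)$ is
$$\Big(i,\ p_a,\ \big(\sigma_i(p_ap_c)\big)_{c\ne a}\Big).$$
Let $F$ be the set of these words. The vertices of $G$ are the symbols that occur. Two symbols $(i,p,z)$ and $(i',p',z')$ are adjacent when $i=i'$, $p\ne p'$ and $\deg(p-p')=i$.

If two tuples have $p_a\ne p_a'$, their words are adjacent at the coordinate $(a,\deg(p_a-p'_a))$. Hence $F$ is a clique of size $Q^{b^3}$.

Suppose that $F$ has a 2-P-cube on $(a,i)$ and $(c,j)$. Let $p,p'$ be the polynomials in the first edge and $q,q'$ those in the second. Then $\deg(p-p')=i$ and $\deg(q-q')=j$. We must have $a\ne c$, since otherwise the second symbol would determine the polynomial in the first.

Consider the two words of the cube that share the first symbol containing $p$. That symbol records $\sigma_i(p_ap_c)$, so $\sigma_i(pq)=\sigma_i(pq')$. The other two words give $\sigma_i(p'q)=\sigma_i(p'q')$. By additivity, $\sigma_i(f)=0$ for
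$$f=(p-p')(q-q').$$
The same argument at the second coordinate gives $\sigma_j(f)=0$. Lemma 4.1 yields $f_{i+j}=0$, although $f$ has degree exactly $i+j$. This contradiction shows that $F$ is 1-free.

Since $K\le Q$, the graph has at most $KQ^{K+3b(b-1)}\le Q^{4b^2-1}$ vertices. Given $r$, take the least $w$ with $Q^{4b^2}\ge r$. Then $Q^{4b^2}\le C_b\,r$ for a constant $C_b$ depending only on $b$, so $Q^{4b^2-1}\le r$ once $r$ is large. Add isolated vertices to reach exactly $r$. As $|F|=Q^{b^3}\ge r^{b/4}$, the proof is complete. □

## 5. Proof of Theorem 1.3

We begin with the upper bound in (i). Let $G$ be complete multipartite and let $F$ be a nonempty $d$-free clique in $G^n$. In this argument, constants may depend on $G$ and $d$.

Let $X$ be the set of pairs $(i,A)$, where $i\in[n]$ and $A$ is a part of $G$. Put $m=|X|\le rn$. For $u\in F$ and $x=(i,A)$, set $u(x)=1$ if $u_i\in A$ and $u(x)=0$ otherwise. Distinct words of the clique give distinct functions, so we may regard $F$ as a binary class on $X$.

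If this class shatters $t$ elements, then $2^t$ words of $F$ project to a $d$-free clique on at most $t$ coordinates. Thus $2^t\le h(G,t,d)$. By (3), the VC dimension of $F$ is at most a constant $D\ge1$. In particular, $|F|\le(m+1)^D$.

The *type* of a tuple $((i_0,A_0),\dots,(i_d,A_d))\in X^{d+1}$ consists of $(A_0,\dots,A_d)$ and the set $\{(u_{i_0},\dots,u_{i_d}):u\in F\}$. The number of types is at most a constant $q$. The next lemma is a finite analogue of arguments with mutually indiscernible sequences in model theory (see [13]).

**Lemma 5.1.** *There are no $u\in F$ and pairs $x_s,x'_s\in X$, $0\le s\le d$, such that $u(x_s)\ne u(x'_s)$ for every $s$ and all tuples in $\prod_s\{x_s,x'_s\}$ have the same type.*

**Proof.** Otherwise we can write $x_s=(i_s,A_s)$ and $x_s'=(i_s',A_s)$. Exactly one of $u_{i_s},u_{i'_s}$ lies in $A_s$, so these two vertices form an edge $e_s$. Reading $u$ along each of the $2^{d+1}$ tuples shows that the set in their common type contains $e_0\times\cdots\times e_d$. Hence $F$ realizes this product on $i_0,\dots,i_d$. These coordinates are distinct, since a repeated coordinate would force equal entries. This is a $(d+1)$-P-cube, a contradiction. □

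We also use the theorem of Chen, Cheng and Tang [5] on teaching sets: *for every $D$ there is $k\ge1$ such that each nonempty finite binary class of VC dimension at most $D$ has a member that is distinguished from all other members by its values on at most $k$ points.* Fix this $k$.

**Lemma 5.2.** *Let $B\ge2$ be an integer and $L=2\lceil\log|F|/\log B\rceil$. There are successively finer partitions $P_0=\{F\},P_1,\dots,P_L$ of $F$, the last into singletons, with the following property. Viewing the cells as a tree with levels $0,\dots,L$, one can order the children of each cell and give each non-root cell $R$ a tuple $\tau(R)\in X^k$ so that:*

(a) *if $R$ precedes its sibling $R'$, then some entry $x$ of $\tau(R)$ satisfies $u(x)\ne v(x)$ for all $u\in R'$ and $v\in R$;*

(b) *each $x\in X$ occurs in the tuples of at most $B^D$ children of any one cell.*

**Proof.** It suffices to split a cell of size $M\ge2$, in two levels, into cells of size at most $\max\{1,M/B\}$. Singletons are carried along with arbitrary tuples.

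Build a binary decision tree for the cell, splitting each node on a nonconstant element of $X$ until singletons remain. Call a node *large* if it has more than $\max\{1,M/B\}$ members. The large nodes form a subtree that contains the root and has fewer than $B$ leaves. Let $W$ be the set of elements queried at nodes with two large children. Then $|W|<B$.

At the first level, partition the cell by restriction to $W$. The Sauer–Shelah lemma gives at most $B^D$ classes, which proves (b). Order the restrictions by repeatedly removing one that has a teaching set of size at most $k$ among those remaining. Use these sets, padded arbitrarily, as the tuples. This gives (a).

Now fix one class $R$. It determines a path of large nodes from the root: move to the large child when there is only one, and follow the restriction of $R$ to $W$ when there are two. Each member of $R$ follows this path until it enters a child that is not large. At the second level, group the members by that child. Order the groups by the depth at which they leave the path, breaking ties arbitrarily. A group leaving at a node that queries $x$ receives the tuple $(x,\dots,x)$.

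Every later group takes the other branch at that node, so (a) holds. No element is queried twice on a path, so each occurs for at most $2\le B^D$ groups. The groups have the required size. □

**Proof of the upper bound in (i).** A *position* is a pair $(j,t)\in[L]\times[k]$, and $j$ is its level. Let $w_{j,t}(u)$ be the $t$th entry of the tuple of the cell of $P_j$ containing $u$. The *signature* of $u$ records the bit $u(w_\alpha(u))$ for each position $\alpha$, and the type of $(w_{\alpha_0}(u),\dots,w_{\alpha_d}(u))$ for each sequence of $d+1$ positions. Let $F'$ be a largest subset of $F$ with a common signature. Then
$$|F|\le2^{Lk}q^{(Lk)^{d+1}}|F'|. \tag{6}$$

An *$e$-box* of $S\subseteq F'$ consists of positions $\alpha_1,\dots,\alpha_e$, pairs $x_s,x'_s\in X$ for $s\in[e]$, and a word $u\in S$, subject to two conditions:

- $u(x_s)\ne u(x'_s)$ for every $s$;
- every tuple in $\prod_s\{x_s,x'_s\}$ equals $(w_{\alpha_1}(v),\dots,w_{\alpha_e}(v))$ for some $v\in S$.

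A set has a 0-box exactly when it is nonempty. By Lemma 5.1 and the common signature, $F'$ has no $(d+1)$-box.

Put $Z=kB^Dm^2$. We claim that, for $e\ge0$, *if $S\subseteq F'$ meets each cell of $P_j$ at most once and has no $(e+1)$-box using only levels up to $j$, then $|S|\le2^jZ^e$.* The proof is an induction on $j$ in the style of [8]. The case $j=0$ is clear.

Let $j\ge1$. In each cell of $P_{j-1}$ that meets $S$, call the member of $S$ in the earliest child the *leader*. By induction there are at most $2^{j-1}Z^e$ leaders.

Let $u\in S$ be a non-leader and let $v$ be its leader. By (a) there is $t$ such that $u(x')\ne v(x')$ for $x'=w_{j,t}(v)$. Put $x=w_{j,t}(u)$. The common signature gives $v(x')=u(x)$, and so $u(x)\ne u(x')$. Label $u$ by $(t,x,x')$. There are at most $km^2$ labels.

Fix a label. By (b), each cell of $P_{j-1}$ contains at most $B^D$ words with that label. Form $S^*$ by keeping one such word from each cell that has any. Every word of $S^*$ has entry $x$ at position $(j,t)$. Its leader has entry $x'$ there, and has the same entries at all levels below $j$. Consequently, an $e$-box of $S^*$ using levels up to $j-1$ would extend to an $(e+1)$-box of $S$, by adding the position $(j,t)$ and the pair $x,x'$.

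Thus $S^*$ has no such $e$-box. It is empty if $e=0$, and otherwise has at most $2^{j-1}Z^{e-1}$ members. Summing over labels gives at most $2^{j-1}Z^e$ non-leaders, which proves the claim.

In particular, $|F'|\le2^LZ^d$. Fix $\varepsilon>0$ and take $B=\lceil m^\varepsilon\rceil$. Since $|F|\le(m+1)^D$, the number $L$ is bounded independently of $n$. Now (6) gives $|F|=O(n^{2d+\varepsilon Dd})$. As $\varepsilon$ was arbitrary, the bound follows. □

**Proof of the lower bound in (i).** The graph contains an induced path with ends $0,1$ and middle vertex $c$. As in [6], we start from a graph with no 4-cycle. For $\ell$ a power of two, let $\Gamma$ be the point–line incidence graph of $\mathbb F_\ell^2$ with vertical lines omitted. It is bipartite, has $2\ell^2$ vertices and $\ell^3$ edges, and has no 4-cycle.

Use the vertices of $\Gamma$ as coordinates. For an edge $e$, form the word whose symbol at $x$ is $c$ if $x\in e$, is $1$ if $x\notin e$ and $x$ is adjacent to an end of $e$, and is $0$ otherwise. These $\ell^3$ words form a clique.

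Suppose that they realize $\{c,a\}\times\{c,a'\}$ on distinct coordinates $x,x'$, with $a,a'\in\{0,1\}$. The pattern $(c,c)$ shows that $xx'$ is an edge. The patterns $(a,c)$ and $(c,a')$ then force $a=a'=1$. The pattern $(1,1)$ gives an edge disjoint from $xx'$, with one end adjacent to $x$ and, since $\Gamma$ is bipartite, the other adjacent to $x'$. This is a 4-cycle, a contradiction. Hence $h(G,n,1)=\Omega(n^{3/2})$, and (5) finishes the proof. □

**Proof of (ii).** The upper bound follows from (3), since $\mu=\log n+O(1)$ and $\log\Phi=d\log n+O(1)$.

Non-adjacency in $G$ is not transitive. So $G$ has an edge $\{0,1\}$ and a third vertex $*$ adjacent to neither end. We use a linear version of Pabbaraju's method of comparing two blocks by their first nonzero entries in random orders [10].

For $j\in[\ell]$ and $t\ge1$, choose independent uniformly random linear forms $\varphi_{j,t}$ on $\mathbb F_2^\ell$. For $s\ne0$, let $t_j(s)$ be the least $t$ with $\varphi_{j,t}(s)=1$. By Hoeffding's inequality,
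$$\Pr\Big\{\sum_jt_j(s)>5\ell\Big\}=\Pr\{\mathrm{Bin}(5\ell,\tfrac12)<\ell\}\le \mathrm e^{-0.9\ell}<2^{-\ell}.$$
We can therefore fix the forms so that $\sum_jt_j(s)\le5\ell$ for every $s\ne0$.

For $z=(z_1,\dots,z_\ell)\in(\mathbb F_2^\ell)^\ell$, let $\pi_{i,s}(z)$ consist of $z_i$, followed by the bits $\varphi_{i,t}(z_j)$ for $j\ne i$ and $t\le t_j(s)$. Take one coordinate for each $(i,s,a,a')$, where $s\ne0$ and $a,a'$ are values of $\pi_{i,s}$ whose first components differ by $s$. There are at most $\ell2^{12\ell}$ coordinates. At such a coordinate, the word of $z$ has symbol $0$ if $\pi_{i,s}(z)=a$, symbol $1$ if $\pi_{i,s}(z)=a'$, and symbol $*$ otherwise.

If $s=z_i-z'_i\ne0$, the words of $z$ and $z'$ are adjacent at $(i,s,\pi_{i,s}(z),\pi_{i,s}(z'))$. We thus have a clique of size $2^{\ell^2}$.

Consider two coordinates beginning with $(i,s)$ and $(j,s')$, named so that $t=t_j(s)\le t_i(s')$. The symbol $0$ at the second coordinate determines $\varphi_{j,t}(z_i)$, whether or not $i=j$. Since $\varphi_{j,t}(s)=1$, the symbols $0$ and $1$ at the first coordinate require different values of this bit. Hence there is no 2-P-cube. It follows that $\log h(G,n,1)\ge(1/144-o(1))\log^2n$, and (5) gives the bound for all $d$. □

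## 6. Applications

We use the notation of [4]. Let $\langle Y,\rho\rangle$ be a totally bounded metric space. Its packing number $\mathscr M_\varepsilon(Y,\rho)$ is the largest size of a subset whose pairwise distances exceed $\varepsilon$. Equip $Y^n$ with the maximum metric $\rho_n$.

Let $\mathscr F$ be a class of $Y$-valued functions, and let $\alpha\ge2$ and $\gamma>0$. Points $x_1,\dots,x_t$ are *$(\alpha,\gamma)$-shattered* if there are pairs $v_i,w_i\in Y$ with $\rho(v_i,w_i)>\alpha\gamma$ such that every element of $\prod_i\{v_i,w_i\}$ is within distance $\gamma$ of $(f(x_1),\dots,f(x_t))$ for some $f\in\mathscr F$. The largest such $t$ is $\mathrm{DIM}_{\alpha,\gamma}(\mathscr F)$.

**Theorem 6.1.** *Suppose that $\mathrm{DIM}_{\alpha,\gamma}(\mathscr F)\le d$, where $1\le d<n$, and let $r=\mathscr M_\gamma(Y,\rho)$. For every sequence $\boldsymbol x$ of $n$ points,*
$$\mathscr M_{(\alpha+2)\gamma}(\mathscr F_{|\boldsymbol x},\rho_n)\le2(nr)^{\sqrt{8nd}}.$$
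*If $\rho$ is an ultrametric, this packing number is at most $n^{2d+o(1)}$ as $n\to\infty$ with $Y,\alpha,\gamma,d$ fixed.*

**Proof.** We use the reduction of [4, Lemma 4.1]. Let $V\subseteq Y$ consist of $r$ points at pairwise distances greater than $\gamma$. Form $G$ by joining two of them when their distance exceeds $\alpha\gamma$. By maximality, every point of $Y$ can be rounded to a point of $V$ within distance $\gamma$.

Rounding turns an $(\alpha+2)\gamma$-separated subset of $\mathscr F_{|\boldsymbol x}$ into a clique of the same size in $G^n$. The coordinates of any P-cube of this clique are $(\alpha,\gamma)$-shattered, so the clique is $d$-free. If $G$ has no edge there is nothing to prove, and otherwise (2) gives the first assertion.

In an ultrametric space, being at distance at most $\alpha\gamma$ is an equivalence relation. Thus $G$ is complete multipartite. The second assertion follows from Theorem 1.3(i), or from [8] if $G$ is complete. □

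The exponent of $r$ in Theorem 6.1 must also grow as a power of $n$. Take the graph of Theorem 1.2, with distance 2 between adjacent vertices and distance 1 between other distinct vertices. For $\alpha=5$ and $\gamma=1/4$, its clique is an $(\alpha+2)\gamma$-separated class of dimension at most $d$.

Polynomial growth for all $\alpha$ and $\gamma$ in fact characterizes ultrametrics.

**Theorem 6.2.** *If $\rho$ is not an ultrametric, there are $\alpha\ge2$ and $\gamma>0$ such that, for all large $n$, some class $\mathscr F\subseteq Y^n$ has $\mathrm{DIM}_{\alpha,\gamma}(\mathscr F)\le1$ and $\mathscr M_{(\alpha+2)\gamma}(\mathscr F,\rho_n)\ge n^{\Omega(\log n)}$.*

**Proof.** Choose $y_0,y_1,y_*$ with $\rho(y_0,y_1)>\delta=\max\{\rho(y_0,y_*),\rho(y_1,y_*)\}$. Take $\gamma$ small enough that the three mutual distances exceed $2\gamma$ and that some $\alpha$ satisfies
$$\delta<(\alpha-2)\gamma<(\alpha+2)\gamma<\rho(y_0,y_1).$$
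In the 1-free clique constructed for Theorem 1.3(ii), replace $0,1,*$ by $y_0,y_1,y_*$. The resulting class is $(\alpha+2)\gamma$-separated.

A ball of radius $\gamma$ contains at most one of the three points. If two such balls have centers more than $\alpha\gamma$ apart and each contains one of them, those points are $y_0$ and $y_1$. A shattered pair would therefore give a 2-P-cube. □

## 7. Conclusions

We have bounded $d$-free cliques in powers of an arbitrary graph on $r$ vertices by $2(nr)^{\sqrt{8nd}}$, and shown that for large $r$ the exponent must be polynomial in $n/d$. For a fixed graph, the growth in $n$ is either at most $n^{2d+o(1)}$ or is $n^{\Theta(d\log n)}$, according to whether the graph is complete multipartite.

Three gaps remain. The optimal exponent of $r$ lies between constant multiples of $d(n/d)^{1/3}$ and $d(n/d)^{1/2}$. The degree of growth in Theorem 1.3(i) is located only between $3d/2$ and $2d$. The constant in Theorem 1.3(ii) is also undetermined.
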